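# Global Convergence of Bilinear Factorization with One QR Step per Iteration for Missing and Grossly Corrupted Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix completion (RMC) and compressive principal component pursuit (CPCP) are convex programs whose standard solvers need a large singular value decomposition (SVD) in every iteration. A cheaper practice is to run the alternating direction method of multipliers (ADMM) on two thin factors, with a single QR step in place of the SVD. We prove that this scheme, with a small fixed penalty and a periodic restart of its search space, solves the convex program globally. If the solution is unique, has rank $r$ and is strictly complementary, then iterates with factors of width $r+1$ converge to it with probability one. For almost all data with a unique solution, the convergence is linear. Without uniqueness or strict complementarity, a stored low-rank average approaches the solution set as the restart period grows. We assume no incoherence, restricted isometry or warm start, and we use no large eigenvalue solver or inner loop. The results hold even when the factorized model has spurious strict local minima, and they extend to semidefinite programs.

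**Keywords:** Robust matrix completion, Compressive principal component pursuit, Low-rank factorization, ADMM, Global convergence

## 1. Introduction

Separating a low-rank matrix from sparse gross errors is a basic task in video analysis, face reconstruction and collaborative filtering. Often only some entries, or a few linear measurements, are available. Under broad conditions both components are recovered exactly [2, 3] by a program of the form

$$\min_{L,S}\ f(L,S)=\lambda\|L\|_*+\|S\|_1,\quad \text{s.t. }\ \mathcal AL+\mathcal BS=y. \tag{1}$$

The obstacle at large scale is the trace norm, whose proximal operator requires an SVD.

Shang, Liu, Tong, Cheng and Cheng [1], building on [5, 6], proposed robust bilinear factorization (RBF). It writes $L=UV^\top$ with factors of width $d$ and updates $U$ by one QR step per ADMM iteration. Their aim was to reach the convex optimum, for arbitrary data, once $d$ covers the rank of that optimum.

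Their analysis does not establish this. The proof of [1, Lemma 9] identifies the range of $U$ with the range of the matrix being thresholded, which requires that matrix to have rank at most $d$. The bound in [1, Theorem 10] also contains a term that is not shown to vanish. The difficulty is real: for every $d$, the factorized model can have a spurious strict local minimum although the convex solution has rank one (Section 6).

We show that the aim can nevertheless be achieved, at the same order of cost per iteration. Our contributions are the following.

1. We give a restarted RBF algorithm. With width $r+1$, it converges almost surely from zero whenever (1) has a unique, strictly complementary solution of rank $r$ (Theorem 7). The multiplier need not be unique.
2. For any measurement operator and almost every $y$ at which the solution is unique, the convergence is linear (Lemma 2 and Theorem 8).
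3. On every instance whose solutions all have rank less than $d$, a low-rank average kept by the algorithm approaches the solution set (Theorem 9).
4. The same algorithm solves semidefinite programs (SDPs) with a unique, strictly complementary solution of rank $r$, using factors of width $r+1$ (Corollary 10).

The main tool is a bound on the error accumulated by consecutive QR steps. It needs no spectral gap, and it is quadratic in the movement of the matrix being tracked. ADMM's own dissipation can therefore absorb it.

Section 2 gives background, Section 3 the model and related work, and Section 4 the algorithm. Section 5 states the analysis, Section 6 gives a hard example, and Section 7 concludes. The proofs are in the appendices.

## 2. BACKGROUND

In (1), let $L\in\mathbb R^{m\times n}$, $S\in\mathbb R^N$, $0\ne y\in\mathbb R^p$ and $\lambda>0$. We assume only

$$\|\mathcal A\|\le1,\qquad \mathcal B\mathcal B^*=I.$$

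For vectors and matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The spectral norm is $\|\cdot\|_2$.

The point $(0,\mathcal B^*y)$ is feasible, so the optimal value $f^\circ$ is at most $c_0=\|\mathcal B^*y\|_1$. The solution set is nonempty and compact. By convex duality,

$$f^\circ=\max_{Y\in\mathcal K}\langle y,Y\rangle,\qquad \mathcal K=\{Y:\|\mathcal A^*Y\|_2\le\lambda,\ \|\mathcal B^*Y\|_\infty\le1\}.$$

A maximizer $Y^\circ$ is called a *multiplier*. With $W^\circ=\mathcal A^*Y^\circ$, define the gap

$$\begin{aligned}\gamma(L,S)&=f(L,S)+\langle Y^\circ,y-\mathcal AL-\mathcal BS\rangle-f^\circ\\&=\big(\lambda\|L\|_*-\langle L,W^\circ\rangle\big)+\big(\|S\|_1-\langle S,\mathcal B^*Y^\circ\rangle\big).\end{aligned} \tag{2}$$

Both brackets are nonnegative. A feasible point is a solution exactly when its gap is zero.

For a compact SVD $L=\sum_i\sigma_iu_iv_i^\top$, and for any $W\in\mathbb R^{m\times n}$, put

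$$X(L)=\sum_i\sigma_iz_iz_i^\top,\qquad z_i=\frac1{\sqrt2}\begin{pmatrix}u_i\\v_i\end{pmatrix},\qquad \operatorname{dil}(W)=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$

Then $\operatorname{tr}X(L)=\|L\|_*$, the upper right block of $X(L)$ is $L/2$, and $\langle X(L),\operatorname{dil}(W)\rangle=\langle L,W\rangle$.

We will use the following result of Drusvyatskiy and Lewis.

**Theorem 1** ([7]). *Let $h$ be a proper convex function on $\mathbb R^p$. For Lebesgue-almost every $y$, the function $h-\langle y,\cdot\rangle$ has at most one minimizer $Y$, and any such minimizer satisfies $y\in\operatorname{ri}\partial h(Y)$.*

## 3. THE FACTORIZED FRAMEWORK

### 3.1. RMC and CPCP Models

For RMC, $\mathcal A$ restricts a matrix to the observed set $\Omega$, and $\mathcal B=I$. For CPCP, $\mathcal A=\mathcal B$ returns coordinates in an orthonormal basis of the measurement subspace. The bilinear model of [1] is

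$$\min_{U,V,S}\ \lambda\|V\|_*+\|S\|_1,\quad\text{s.t. }\ \mathcal A(UV^\top)+\mathcal BS=y,\quad U^\top U=I_d, \tag{3}$$

where $d\le\min(m,n)$.

### 3.2. Regular Instances

Throughout, $r$ is the largest rank of $L$ among the solutions of (1). Singular values with index above $\min(m,n)$ are taken to be zero.

**Definition 1.** An instance is *regular* if every solution has rank $r$ and some multiplier satisfies $\sigma_{r+1}(W^\circ)<\lambda$. It is *nondegenerate* if, in addition, the solution $(L^\circ,S^\circ)$ and the multiplier $Y^\circ$ are unique, and $|(\mathcal B^*Y^\circ)_i|<1$ whenever $S^\circ_i=0$.

For a unique solution, regularity is strict complementarity of the trace norm term. It says that the solution has a strict dual certificate.

**Lemma 2.** *Fix $\mathcal A$, $\mathcal B$ and $\lambda$. For almost every $y$, if the solution of (1) is unique, then the instance is nondegenerate.*

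See APPENDIX A for the proof.

### 3.3. Connections to Existing Approaches

*Statistical guarantees.* Fast nonconvex methods for robust PCA and matrix completion [8–11] rely on incoherence and on assumptions about the samples and errors. In those settings they have much better iteration counts than ours. They do not solve (1) for general data.

*Landscape guarantees.* For smooth SDPs with $p$ constraints, the Burer–Monteiro factorization is generically benign at width about $\sqrt{2p}$ [12]. At smaller widths it can fail even when the solution has rank one [13]. Rank-adaptive methods such as [14] enlarge the factors when necessary.

*Truncated projections.* Garber and Kaplan [15] show that rank-$r$ projections suffice for the extragradient method near a strictly complementary solution. Grussler and Giselsson [16] prove local convergence of rank-constrained splitting when the convex envelope is tight. They also observe that its region of attraction grows with the step size, which corresponds to a small penalty here. Both works use exact truncated SVDs.

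*Global methods with low-rank oracles.* The closest guarantee that we know is that of Ding and Grimmer [17]. Their spectral bundle method converges globally, and linearly under strict complementarity and dual uniqueness. Each iteration computes leading eigenvectors of a large matrix and solves a small quadratic SDP, and the primal matrix is stored or sketched. The methods in [18–22] also call eigenvalue solvers or inner solvers. In particular, [20] obtains a conclusion like our Theorem 9 by sketching.

To our knowledge, Theorems 7 and 8 are the first global convergence results for general instances of (1) in which the iterates have width $r+1$ and each iteration performs a single step of subspace iteration.

We use three known ingredients: the energy inequality of proximal ADMM [23], the Frequent Directions sketch [24], and the random start of the power method [25]. The forms that we need are proved below.

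## 4. OPTIMIZATION ALGORITHM

### 4.1. Formulation

Fix a penalty $\alpha>0$ and write

$$e_k=y-\mathcal AL_k-\mathcal BS_k,\qquad P_k=L_k+\mathcal A^*(e_k+Y_k/\alpha).$$

Let $\operatorname{SVT}_t$ and $\mathcal S_t$ denote soft thresholding of singular values and of entries. Linearized ADMM for (1) would set $L_{k+1}=\operatorname{SVT}_{\lambda/\alpha}(P_k)$. For RMC, $P_k$ is the matrix of the same name in [1].

### 4.2. Updating U, V and S

Given $Q_k\in\mathbb R^{n\times d}$, we compute

$$\begin{aligned}
U_{k+1}&=\text{the orthonormal factor in a thin QR decomposition of }P_kQ_k,\\
Q_{k+1}&=P_k^\top U_{k+1},\qquad V_{k+1}=\operatorname{SVT}_{\lambda/\alpha}(Q_{k+1}),\qquad L_{k+1}=U_{k+1}V_{k+1}^\top,\\
S_{k+1}&=\mathcal S_{1/\alpha}\big(S_k+\mathcal B^*(y-\mathcal AL_{k+1}-\mathcal BS_k+Y_k/\alpha)\big),\\
Y_{k+1}&=Y_k+\alpha e_{k+1}.
\end{aligned} \tag{4}$$

If $P_kQ_k$ is rank deficient, any measurable rule may complete $U_{k+1}$ to $d$ orthonormal columns.

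### 4.3. Restarting Strategy

We keep a compressed moving average $Z_k\succeq0$ of the matrices $X(L_k)$:

$$Z_{k+1}=\operatorname{FD}\big((1-\beta)Z_k+\beta X(L_{k+1})\big). \tag{5}$$

Here $\operatorname{FD}$ subtracts the $d$-th largest eigenvalue from every eigenvalue and replaces negative results by zero [24]. Thus $Z_k=E_kE_k^\top$ with $E_k\in\mathbb R^{(m+n)\times(d-1)}$, and only $E_k$ is stored.

Let $F_k$ consist of the last $n$ rows of $E_k$. Let $\widehat L_k$ be twice the upper right block of $Z_k$, so that $\operatorname{rank}\widehat L_k<d$.

> **Algorithm 1. Restarted RBF.**
>
> **Input:** $\mathcal A,\mathcal B,y,\lambda$, width $d$, period $\tau$, penalty $\alpha$.
>
> **Initialize:** $L_0=0$, $S_0=0$, $Y_0=0$, $Z_0=0$, $\beta=\alpha/\tau$.
>
> For $k=0,1,2,\dots$:
> 1. If $\tau$ divides $k$, overwrite $Q_k$ by $[F_k,\ x]$, where $x\in\mathbb R^n$ is a fresh uniformly random unit vector.
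> 2. Perform the updates (4) and (5).

There are three changes from the scheme of [1]. The penalty does not grow, the QR step uses the factor before thresholding, and the search space is restarted periodically.

We assume throughout that the integer $\tau$ and the penalty satisfy the computable conditions

$$\tau\ge5\sqrt n,\qquad 0<\alpha\le\min\Big\{1,\ \frac{\lambda^3}{10^5\,n(\lambda+\sqrt N)\,c_0\,\tau^4}\Big\}. \tag{6}$$

## 5. Theoretical Analysis and Applications

### 5.1. Convergence Analysis

Put $J=I-\mathcal A^*\mathcal A\succeq0$ and $J'=I-\mathcal B^*\mathcal B\succeq0$, with $\|L\|_J^2=\langle L,JL\rangle$ and similarly for $J'$. Write $\Delta L_k=L_k-L_{k-1}$, $\Delta S_k=S_k-S_{k-1}$ and $\Delta S_0=0$. Define

$$W_k=\alpha(P_{k-1}-L_k),\qquad R_k=\|e_k\|^2+\|\Delta L_k\|_J^2+\|\Delta S_k\|^2.$$

**Lemma 3.** *For a feasible $(L,S)$ and any $Y$, let*

$$\Phi_k=\|Y_k-Y\|^2+\alpha^2\big(\|L_k-L\|_J^2+\|S_k-S\|^2+\|\Delta S_k\|_{J'}^2\big).$$

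*Then for all $k\ge1$,*

$$\Phi_k+\alpha^2R_k+2\alpha\big(f(L_k,S_k)+\langle Y,e_k\rangle-\langle L,W_k\rangle-\|S\|_1\big)\le\Phi_{k-1}. \tag{7}$$

*Moreover, $\|Y_k\|\le\sqrt N$ and $\|W_k-\mathcal A^*Y_k\|\le\alpha\sqrt{2R_k}$, and $\Phi_k$ is bounded by a deterministic constant independent of $k$.*

The proof is in APPENDIX B.

From now on, $\Phi_k$ refers to a fixed solution $(L^\circ,S^\circ)$ and multiplier $Y^\circ$. On a regular instance, $Y^\circ$ is the multiplier of Definition 1. With $\gamma_k=\gamma(L_k,S_k)$, inequality (7) becomes

$$\frac{\Phi_k}{2\alpha}+\frac\alpha2R_k+\gamma_k\le\frac{\Phi_{k-1}}{2\alpha}+g_k,\qquad g_k=\langle L^\circ,W_k\rangle-\lambda\|L^\circ\|_*. \tag{8}$$

A full SVD would give $\|W_k\|_2\le\lambda$ and hence $g_k\le0$. So $g_k$ is the entire cost of factorizing. We control its sum by the following inequality, proved in APPENDIX C.

**Lemma 4.** *Let $H_1,\dots,H_\tau\succeq0$ have mean $\bar H$. Suppose $\|H_k\|_2^\tau\le\kappa$ with $\kappa\ge1$, and $\|H_k-\bar H\|_2\le\eta$. Let $\|b\|\le1$, and suppose that the vectors $b_0=b$, $b_k=H_kb_{k-1}$ have nonincreasing norms. Then every unit vector $v$ satisfies*

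$$\sum_{k=1}^\tau(v^\top H_kv-1)\le4\kappa\|v-b\|^2+10\kappa^2\tau^2\eta^2.$$

Let $I_j=\{j\tau+1,\dots,(j+1)\tau\}$ be the $j$-th cycle. Let $\mathbb E_j$ denote expectation given the history just before the restart at time $j\tau$. For a compact SVD $L^\circ=\sum_i\sigma_iu_iv_i^\top$, put

$$\Theta_k=\sum_i\sigma_i\operatorname{dist}(v_i,\operatorname{range}F_k)^2\le\|L^\circ\|_*.$$

This measures how much of the solution's row space is missing from the stored average.

**Lemma 5.** *For every instance and every width $d\ge1$,*

$$\mathbb E_j\Big[\frac{\Phi_{(j+1)\tau}}{2\alpha}+\sum_{k\in I_j}\Big(\gamma_k+\frac\alpha4R_k\Big)\Big]\le\frac{\Phi_{j\tau}}{2\alpha}+10\sqrt n\,\lambda\,\Theta_{j\tau}. \tag{9}$$

The proof is in APPENDIX D. The error in (9) is paid once per cycle, and its coefficient does not depend on the length of the cycle.

The next lemma charges this error to earlier gaps. Define

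$$\bar\gamma_0=c_0-f^\circ,\qquad \bar\gamma_k=(1-\beta)\bar\gamma_{k-1}+\beta\gamma_k.$$

**Lemma 6.** *Let $d>r$.*

*(a) For each $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon$ and the instance, with the following property. If $\tau\ge1/\varepsilon'$ and $\bar\gamma_k\le\varepsilon'$, then $\|Z_k-X(L)\|_2\le\varepsilon$ for some solution $(L,S)$.*

*(b) If the instance is regular, there are constants $C_1,\tau_1$, depending only on the instance, such that $\Theta_k\le C_1\bar\gamma_k$ for all $k$ whenever $\tau\ge\tau_1$.*

This is proved in APPENDIX E. We can now state the main results, whose proofs are in APPENDIX F.

**Theorem 7 (global convergence).** *Let the instance be regular and let $d>r$. Suppose that (6) holds and that $\tau\ge\max\{\tau_1,\,80\sqrt n\,\lambda C_1\}$. Then*

$$\mathbb E\sum_{k=1}^\infty(2\gamma_k+\alpha R_k)\le\frac{2(\Phi_0+\tau c_0)}{\alpha}. \tag{10}$$

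*With probability one, the distance from $(L_k,S_k)$ to the solution set of (1) tends to zero. In particular, if the solution is unique, then $U_kV_k^\top\to L^\circ$ and $S_k\to S^\circ$. The mean of the first $K$ iterates has infeasibility $O(1/K)$ and expected objective error $O(1/K)$.*

**Theorem 8 (linear convergence).** *If, in addition, the instance is nondegenerate, then there is $q<1$ such that, with probability one,*

$$\|U_kV_k^\top-L^\circ\|+\|S_k-S^\circ\|=O(q^k).$$

By Lemma 2, Theorem 8 covers almost every $y$ for which the solution is unique and has rank less than $d$.

**Theorem 9 (arbitrary instances).** *Let $K\ge\tau^2/\alpha$ be a multiple of $\tau$, and draw $k$ independently and uniformly from $\{1,\dots,K\}$. For every instance and every $d\ge1$,*

$$\mathbb E\,\bar\gamma_k\le\frac{11\sqrt n\,c_0+\Phi_0}{\tau}.$$

*If $d>r$, the distance from $\widehat L_k$ to the set of optimal $L$ tends to zero in probability as $\tau\to\infty$.*

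### 5.2. Complexity Analysis

The matrices $L_k$, $P_k$ and $Z_k$ need not be formed. An iteration multiplies $P_k$ and $P_k^\top$ by $d$ columns each, evaluates $\mathcal A$ on a factored matrix, and applies $\mathcal B$ and $\mathcal B^*$ a constant number of times. The QR step, the thresholding and update (5) cost $O((m+n)d^2)$.

For RMC, an iteration therefore takes $O(|\Omega|d+(m+n)d^2)$ operations, and the storage is $O(|\Omega|+(m+n)d)$. Neither grows with the requested accuracy.

The constants in (6) are conservative, and the period required by Theorem 7 depends on the conditioning of the instance. We do not claim a dimension-free iteration count.

### 5.3. Applications to Exact Recovery and Semidefinite Programming

The recovery theorems of [2, 3] conclude that the planted pair is the unique solution of (1). Theorem 9 needs nothing more. Every theorem of this kind therefore transfers to width $r+1$, with unchanged conditions on the rank, the samples and the errors. When a strict certificate exists, Theorem 7 gives exact convergence with fixed parameters.

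Since $\mathcal A$ is arbitrary, we can also treat the SDP

$$\min\ \langle C,X\rangle,\quad\text{s.t. }\ \langle A_i,X\rangle=b_i\ \ (1\le i\le p),\quad X\succeq0,$$

with symmetric $n\times n$ data. Suppose it has a unique solution $X^\circ$ of rank $r<n$. Suppose also that a dual solution $w$ has slack $M=C-\sum_iw_iA_i\succeq0$ of rank $n-r$, with $MX^\circ=0$.

**Corollary 10.** *Let $\mu>\max\{\|w\|_\infty,\|M\|_2\}$ and $b_0>\langle\mu I-C,X^\circ\rangle$. After scaling, the problem*

$$\min_{L\in\mathbb R^{n\times n}}\ \mu\|L\|_*+|b_0-\langle\mu I-C,L\rangle|+\mu\sum_{i=1}^p|b_i-\langle A_i,L\rangle|$$

*is a regular instance of (1) whose only optimal $L$ is $X^\circ$. Hence Algorithm 1, with $d=r+1$ and parameters as in Theorem 7, converges to $X^\circ$ almost surely.*

The proof is in APPENDIX G. For a strictly complementary, unique solution of rank one, width two suffices, whatever the Burer–Monteiro landscape.

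## 6. A Hard Example

In place of numerical experiments, we give exact instances showing that Theorem 7 does not come from a benign landscape.

**Theorem 11.** *For every $d\ge1$ there is a fully observed, regular RMC instance with a unique solution of rank one, such that $\lambda\|L\|_*+\|D-L\|_1$ has a nonoptimal strict local minimum $L'$ on $\{L:\operatorname{rank}L\le d\}$. With a suitable dual variable, $L'$ is a fixed point of the iteration of [1] for every penalty.*

The construction is in APPENDIX H. For $d\ge2$, Algorithm 1 solves these instances at the same width $d$.

## 7. CONCLUSIONS

One QR step per ADMM iteration is enough to solve regular RMC and CPCP problems globally, with one more column than the rank of the solution. A small penalty lets the method's dissipation absorb the movement of the tracked matrix. A random column detects large violations of dual feasibility, and the stored average keeps the solution's row space available.

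Our theorems concern the restarted algorithm, and not the geometrically increasing penalty of [1]. Two questions remain open: how far (6) can be relaxed, and whether the iterates themselves converge on instances that are not regular.

## APPENDIX A: Proof of Lemma 2

Apply Theorem 1 to the indicator function of the compact set $\mathcal K$. For almost every $y$, the multiplier $Y^\circ$ is unique, and $y$ lies in the relative interior of the normal cone of $\mathcal K$ at $Y^\circ$.

Both constraints defining $\mathcal K$ are strict at zero, so this cone equals $\mathcal A\mathcal N_1+\mathcal B\mathcal N_2$. Here $\mathcal N_1=\{U^\circ HV^{\circ\top}:H\succeq0\}$, where $U^\circ,V^\circ$ hold the singular vectors of $W^\circ$ with singular value $\lambda$. The cone $\mathcal N_2$ consists of vectors supported where $|\mathcal B^*Y^\circ|=1$, with the signs of $\mathcal B^*Y^\circ$.

Relative interiors commute with linear maps and sums. Hence $y=\mathcal AL+\mathcal BS$ with $L\in\operatorname{ri}\mathcal N_1$ and $S\in\operatorname{ri}\mathcal N_2$. This pair has zero gap, so it is the unique solution. The rank of $L$ is the multiplicity of $\lambda$, and the support of $S$ is the whole active set. ∎

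## APPENDIX B: Proof of Lemma 3

The update of $S$ gives a subgradient $G_k\in\partial\|S_k\|_1$. Substituting $e_{k-1}=e_k+\mathcal A\Delta L_k+\mathcal B\Delta S_k$ and $Y_k=Y_{k-1}+\alpha e_k$ into the updates yields

$$W_k=\mathcal A^*Y_k+\alpha\mathcal A^*\mathcal B\Delta S_k-\alpha J\Delta L_k,\qquad G_k=\mathcal B^*Y_k-\alpha J'\Delta S_k. \tag{11}$$

The second formula also holds for $k=0$, with $G_0=0$. The first gives the bound on $W_k-\mathcal A^*Y_k$. Since $\mathcal BJ'=0$, the second gives $Y_k=\mathcal BG_k$, so $\|Y_k\|\le\sqrt N$.

Set

$$\Gamma=\langle L_k-L,W_k-\mathcal A^*Y\rangle+\langle S_k-S,G_k-\mathcal B^*Y\rangle.$$

We have $W_k^\top U_k=\alpha(P_{k-1}^\top U_k-V_k)\in\lambda\,\partial\|V_k\|_*$, so $\langle L_k,W_k\rangle=\lambda\|L_k\|_*$. Also $\langle S_k,G_k\rangle=\|S_k\|_1$ and $\langle S,G_k\rangle\le\|S\|_1$. Hence $\Gamma$ is at least the expression in parentheses in (7).

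By (11) and $\mathcal A(L_k-L)+\mathcal B(S_k-S)=-e_k$,

$$\Gamma=-\langle e_k,Y_k-Y\rangle-\alpha\langle L_k-L,J\Delta L_k\rangle-\alpha\langle S_k-S,\Delta S_k\rangle-\alpha\langle e_k,\mathcal B\Delta S_k\rangle.$$

Monotonicity of the subdifferential gives $\langle G_k-G_{k-1},\Delta S_k\rangle\ge0$, and therefore

$$2\langle e_k,\mathcal B\Delta S_k\rangle\ge\|\Delta S_k\|_{J'}^2-\|\Delta S_{k-1}\|_{J'}^2.$$

Apply $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ to the other three terms. This gives $2\alpha\Gamma\le\Phi_{k-1}-\Phi_k-\alpha^2R_k$, which proves (7).

Finally, take $(L,S,Y)=(0,\mathcal B^*y,0)$. By (7), this energy can increase at step $k$ only if $f(L_k,S_k)\le c_0$ and $\alpha R_k\le2c_0$. At such a step it is at most a fixed constant, so it is bounded for all $k$. Boundedness for any other reference point follows from the triangle inequality. ∎

## APPENDIX C: Proof of Lemma 4

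Put $a_j=\bar H^jb$, $\Xi=\bar H^\tau-I$ and $\nu=\|\Xi b\|$. For $h\ge0$, the quantity $|h^j-1|$ is nondecreasing in $j$. Hence $\|a_j-b\|\le\nu$ for $j\le\tau$. Since $\|\bar H^j\|_2\le\kappa$ for $j\le\tau$, we also have $\|a_j-b\|\le(\kappa+1)\nu$ for $j\le2\tau$.

With $D_k=H_k-\bar H$,

$$b_k-a_k=\sum_{i=1}^k\bar H^{k-i}D_ib_{i-1}.$$

Thus $\|b_k-b\|\le\nu+\kappa\tau\eta$. Because $\sum_kD_k=0$,

$$\langle a_\tau,b_\tau-a_\tau\rangle=\sum_{k=1}^\tau\Big(\langle a_{2\tau-k}-b,D_kb_{k-1}\rangle+\langle b,D_k(b_{k-1}-b)\rangle\Big).$$

The absolute value of this sum is at most $3\kappa\tau\eta\nu+\kappa\tau^2\eta^2$.

Now $\|b\|^2\ge\|b_\tau\|^2\ge\|a_\tau\|^2+2\langle a_\tau,b_\tau-a_\tau\rangle$. It follows that

$$2b^\top\Xi b+\nu^2=\|a_\tau\|^2-\|b\|^2\le6\kappa\tau\eta\nu+2\kappa\tau^2\eta^2\le\frac{\nu^2}2+20\kappa^2\tau^2\eta^2.$$

Write $\theta=\|v-b\|$. Using $\Xi\preceq(\kappa-1)I$, we obtain

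$$v^\top\Xi v\le-\frac{\nu^2}4+2\nu\theta+(\kappa-1)\theta^2+10\kappa^2\tau^2\eta^2\le4\kappa\theta^2+10\kappa^2\tau^2\eta^2.$$

Bernoulli's inequality gives $\tau(\bar H-I)\preceq\Xi$, which completes the proof. ∎

## APPENDIX D: Proof of Lemma 5

Let $\ell=\|L^\circ\|_*\le c_0/\lambda$. All sums over $k$ below run over $I_j$. By (8), it suffices to prove

$$\mathbb E_j\,\Upsilon\le10\sqrt n\,\lambda\Theta_{j\tau},\qquad\text{where }\ \Upsilon=\sum g_k-\frac\alpha4\sum R_k.$$

**Step 1: tracked vectors cannot grow.** Put $H_k=W_k^\top W_k/\lambda^2$. If $b\in\operatorname{range}Q_{k-1}$, then $W_kb\in\operatorname{range}U_k$, so

$$H_kb=\lambda^{-2}(W_k^\top U_k)(W_k^\top U_k)^\top b.$$

Before any overwrite of $Q_k$, the matrix $W_k^\top U_k=\alpha(Q_k-V_k)$ has spectral norm at most $\lambda$, and its range lies in $\operatorname{range}Q_k$. Hence $\|H_kb\|\le\|b\|$ and $H_kb\in\operatorname{range}Q_k$.

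By induction, applying the $H_k$ of the cycle in order to any $b\in\operatorname{range}[F_{j\tau},x]$ gives nonincreasing norms.

**Step 2: cycles with large movement.** Let $\bar W=\mathcal A^*Y_{j\tau}$ and $w=\|\bar W\|_2\le\sqrt N$. These are determined before $x$ is drawn. Define

$$\omega=3\alpha\Big(\tau\sum R_k\Big)^{1/2},\qquad\omega_0=\frac{\lambda}{16\sqrt n\,\tau},\qquad c_2=\tau\ell(\lambda+\sqrt N).$$

Lemma 3 and $Y_k-Y_{k-1}=\alpha e_k$ give $\|W_k-\bar W\|_2\le\omega$ for $k\in I_j$. Therefore

$$\sum g_k\le\tau\ell(\sqrt N+\omega)\le c_2\max\{1,\omega^2/\omega_0^2\}.$$

By (6),

$$\frac\alpha4\sum R_k=\frac{\omega^2}{36\alpha\tau}\ge2c_2\frac{\omega^2}{\omega_0^2}.$$

Consequently,

$$\Upsilon\le c_2\ \text{ always},\qquad\Upsilon\le-c_2\ \text{ if }\omega>\omega_0. \tag{12}$$

**Step 3: the case $(w/\lambda)^{2\tau}>4\sqrt n$.** Let $v$ be a leading right singular vector of $\bar W$. With conditional probability at least $1/2$, we have $|\langle x,v\rangle|\ge1/(2\sqrt n)$. We claim that this event forces $\omega>\omega_0$.

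Suppose instead that $\omega\le\omega_0$. The symmetric matrices $\widetilde H_k=W_k^\top W_k/(w+\omega)^2$ are contractions. Since $w>\lambda$,

$$\|\widetilde H_kv-v\|\le\frac{2(2w\omega+\omega^2)}{(w+\omega)^2}\le\frac{4\omega}\lambda.$$

Taking the inner product with $v$ and telescoping gives

$$\|\widetilde H_{(j+1)\tau}\cdots\widetilde H_{j\tau+1}x\|\ge|\langle x,v\rangle|-\frac{4\tau\omega}\lambda\ge\frac1{4\sqrt n}.$$

By Step 1, the left side is at most $(\lambda/w)^{2\tau}<1/(4\sqrt n)$. This contradiction proves the claim, and (12) then gives $\mathbb E_j\Upsilon\le0$.

**Step 4: the case $(w/\lambda)^{2\tau}\le4\sqrt n$.** Here we bound $\Upsilon$ for every $x$. By (12) we may assume $\omega\le\omega_0$. Then

$$\|H_k\|_2^\tau\le4\sqrt n\,e^{2\tau\omega/\lambda}\le5\sqrt n=:\kappa.$$

Since $\kappa\le\tau$, we have $\|W_k\|_2\le\lambda\tau^{1/(2\tau)}\le5\lambda/4$. Any two $W_k$ in the cycle differ by at most $2\omega$ in spectral norm, so we may take $\eta=5\omega/\lambda$ in Lemma 4.

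Moreover,

$$g_k\le\sum_i\sigma_i(\|W_kv_i\|-\lambda)\le\frac\lambda2\sum_i\sigma_i(v_i^\top H_kv_i-1).$$

Apply Lemma 4 to each $v_i$, with $b$ its projection onto $\operatorname{range}F_{j\tau}$. Step 1 verifies the hypothesis on $b$. We obtain

$$\sum g_k\le10\sqrt n\,\lambda\Theta_{j\tau}+\frac{3125\,n\ell\tau^2}{\lambda}\,\omega^2.$$

By (6) and $\tau\ge5$, the last term is at most $\omega^2/(36\alpha\tau)=\frac\alpha4\sum R_k$. ∎

## APPENDIX E: Proof of Lemma 6

Starting from $\bar X_0=0$ and $\bar S_0=\mathcal B^*y$, define

$$\bar X_k=(1-\beta)\bar X_{k-1}+\beta X(L_k),\qquad\bar S_k=(1-\beta)\bar S_{k-1}+\beta S_k.$$

Let $\bar L_k$ be twice the upper right block of $\bar X_k$, and let $\bar e_k=y-\mathcal A\bar L_k-\mathcal B\bar S_k$. Summation by parts gives

$$\|\bar e_k\|=\frac\beta\alpha\Big\|\sum_{i=1}^k(1-\beta)^{k-i}(Y_i-Y_{i-1})\Big\|\le\frac{2\sqrt N}\tau. \tag{13}$$

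Since $\bar\gamma_0=\gamma(0,\mathcal B^*y)$, averaging (2) gives

$$\lambda\operatorname{tr}\bar X_k+\|\bar S_k\|_1\le f^\circ+\bar\gamma_k-\langle Y^\circ,\bar e_k\rangle. \tag{14}$$

We next repeat the argument of [24]. Suppose that step $i$ of (5) subtracts the eigenvalue $\vartheta_i$. The discarded matrix lies between $0$ and $\vartheta_iI$, and its trace is at least $d\vartheta_i$. With $\vartheta=\sum_{i\le k}(1-\beta)^{k-i}\vartheta_i$, we get $0\preceq\bar X_k-Z_k\preceq\vartheta I$. For any orthogonal projector $\Pi$ of rank less than $d$,

$$d\vartheta\le\operatorname{tr}(\bar X_k-Z_k)\le(d-1)\vartheta+\langle\bar X_k,I-\Pi\rangle.$$

Thus

$$0\preceq\bar X_k-Z_k\preceq\langle\bar X_k,I-\Pi\rangle\,I. \tag{15}$$

**(a)** Consider any sequence of states along which $\bar\gamma_k\to0$ and $\tau\to\infty$. By (13) and (14), the pairs $(\bar X_k,\bar S_k)$ are bounded. Let $(X,S)$ be a limit point, and let $L$ be twice the upper right block of $X$. Then $X\succeq0$, the pair $(L,S)$ is feasible, and $\lambda\operatorname{tr}X+\|S\|_1\le f^\circ$.

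For a compact SVD $L=U\Sigma V^\top$,

$$\operatorname{tr}X-\|L\|_*=\langle X,I-\operatorname{dil}(UV^\top)\rangle\ge0.$$

So $(L,S)$ is a solution and equality holds. Equality puts the range of $X$ in that of $\binom UV$. The upper right block then forces $X=X(L)$.

Apply (15) with $\Pi$ the projector onto $\operatorname{range}X(L)$, which has rank at most $r<d$. It shows that $Z_k\to X(L)$ along the same subsequence. Part (a) follows by contradiction.

**(b)** If $r=0$, then $\Theta_k=0$. Otherwise, let $\Pi$ project onto the $r$-dimensional eigenspace of $\operatorname{dil}(W^\circ)$ for the eigenvalue $\lambda$. Put $\delta=\lambda-\sigma_{r+1}(W^\circ)>0$. Then $\lambda I-\operatorname{dil}(W^\circ)\succeq\delta(I-\Pi)$, so (2) gives

$$\delta\langle X(L),I-\Pi\rangle\le\gamma(L,S)\quad\text{for all }(L,S). \tag{16}$$

Averaging (16) and using (15), we find $\langle Z_k,I-\Pi\rangle\le\bar\gamma_k/\delta$.

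By (16), regularity and compactness, there is $s>0$ such that $X(L)\succeq s\Pi$ for every solution. Take $\varepsilon=s/2$ in part (a), and set $\tau_1=1/\varepsilon'$.

If $\bar\gamma_k>\varepsilon'$, then $\Theta_k\le\|L^\circ\|_*\bar\gamma_k/\varepsilon'$.

If $\bar\gamma_k\le\varepsilon'$, then $\Pi Z_k\Pi\succeq(s/2)\Pi$. Let $\Pi_0$ project onto $\ker Z_k$. Since $Z_k^{1/2}\Pi_0=0$,

$$\frac s2\langle\Pi,\Pi_0\rangle\le\|Z_k^{1/2}\Pi\Pi_0\|^2=\|Z_k^{1/2}(I-\Pi)\Pi_0\|^2\le\langle Z_k,I-\Pi\rangle\le\frac{\bar\gamma_k}\delta.$$

The vectors $z_i$ of $X(L^\circ)$ form an orthonormal basis of $\operatorname{range}\Pi$, and $\operatorname{dist}(v_i,\operatorname{range}F_k)^2\le2\|\Pi_0z_i\|^2$. Hence $\Theta_k\le4\|L^\circ\|_2\,\bar\gamma_k/(s\delta)$. We may therefore take

$$C_1=\max\Big\{\frac{\|L^\circ\|_*}{\varepsilon'},\ \frac{4\|L^\circ\|_2}{s\delta}\Big\}.\qquad∎$$

## APPENDIX F: Proofs of Theorems 7–9

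### Proof of Theorem 7

Since $\beta\tau=\alpha\le1$,

$$\bar\gamma_{(j+1)\tau}\le\Big(1-\frac{\beta\tau}2\Big)\bar\gamma_{j\tau}+\beta\sum_{k\in I_j}\gamma_k. \tag{17}$$

Define

$$\Psi_j=\frac{\Phi_{j\tau}}{2\alpha}+\frac{\bar\gamma_{j\tau}}{2\beta}.$$

By Lemma 6(b) and the choice of $\tau$, the error term in (9) is at most $\tau\bar\gamma_{j\tau}/8$. Dividing (17) by $2\beta$ and adding it to (9) gives

$$\mathbb E_j\Big[\Psi_{j+1}+\sum_{k\in I_j}\Big(\frac{\gamma_k}2+\frac\alpha4R_k\Big)\Big]+\frac\tau8\bar\gamma_{j\tau}\le\Psi_j. \tag{18}$$

Summing over $j$ and using $\Psi_0\le(\Phi_0+\tau c_0)/(2\alpha)$ proves (10).

It follows that $\gamma_k\to0$ and $e_k\to0$ almost surely. By (2), $f(L_k,S_k)\to f^\circ$. So the iterates are bounded, and every limit point is a solution.

The mean of the first $K$ iterates has residual $Y_K/(\alpha K)$, of norm at most $\sqrt N/(\alpha K)$. Its gap lies between $0$ and $K^{-1}\sum_{k\le K}\gamma_k$. The stated rates follow from (2) and (10). ∎

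### Proof of Theorem 8

Here $C$ and the $O(\cdot)$ terms involve only deterministic constants, which may depend on the instance and the parameters. Put $\Lambda_j=\sum_{k\in I_j}(\gamma_k+R_k)$. We first show that

$$\Phi_{(j+1)\tau}\le C\Lambda_j. \tag{19}$$

Since $\Phi_k$ is bounded, we may assume that $\zeta=\sqrt{\Lambda_j}$ is smaller than a fixed constant. Let $U^\circ,V^\circ$ hold the singular vectors of $L^\circ$, and let $\mathcal I=\operatorname{supp}S^\circ$.

*Primal error.* The map $(H,S')\mapsto\mathcal A(U^\circ HV^{\circ\top})+\mathcal BS'$ is injective on symmetric $H$ and vectors $S'$ supported in $\mathcal I$. Otherwise, a small move along its kernel would preserve feasibility and zero gap, contradicting uniqueness.

For $k\in I_j$, equation (2) bounds $\operatorname{tr}X(L_k)$. Then (16) gives $X(L_k)=\Pi X(L_k)\Pi+O(\zeta)$. Thus $L_k=U^\circ HV^{\circ\top}+O(\zeta)$ for a symmetric $H$. By (2) and nondegeneracy, the entries of $S_k$ outside $\mathcal I$ are $O(\zeta^2)$. Since $\|e_k\|\le\zeta$, injectivity yields

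$$\|L_k-L^\circ\|+\|S_k-S^\circ\|\le C\zeta\qquad(k\in I_j). \tag{20}$$

*Dual error.* The map

$$Y\mapsto\big((\mathcal A^*Y)V^\circ,\ (\mathcal A^*Y)^\top U^\circ,\ (\mathcal B^*Y)_{\mathcal I}\big) \tag{21}$$

is also injective. Indeed, if $Y$ is in its kernel, then $Y^\circ+tY$ is a multiplier for all small $|t|$.

Fix $k=(j+1)\tau$. The $r$ positive eigenvalues of $\operatorname{dil}(L^\circ)$ are separated from the rest. By (20) and perturbation of spectral subspaces, the leading $r$-dimensional eigenspace of $\operatorname{dil}(L_k)$ has a basis $\binom{\widetilde U}{\widetilde V}$ within $O(\zeta)$ of $\binom{U^\circ}{V^\circ}$. The thresholding step gives

$$W_k^\top\widetilde U=\lambda\widetilde V,\qquad U_kU_k^\top W_k\widetilde V=\lambda\widetilde U.$$

The matrix $(I-U_kU_k^\top)W_k$ is bounded and vanishes on $\operatorname{range}Q_{k-1}$. Since $k-1$ is not a restart time, this range contains the row space of $L_{k-1}$. By (20), every column of $V^\circ$ is within $O(\zeta)$ of that row space. Hence

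$$W_kV^\circ=\lambda U^\circ+O(\zeta),\qquad W_k^\top U^\circ=\lambda V^\circ+O(\zeta).$$

For small $\zeta$, (20) also gives $G_k=\mathcal B^*Y^\circ$ on $\mathcal I$. By (11), the image of $Y_k-Y^\circ$ under (21) is therefore $O(\zeta)$. So $\|Y_k-Y^\circ\|=O(\zeta)$, which together with (20) proves (19).

*Contraction.* By (17) and (19), $\Psi_{j+1}\le C(\Lambda_j+\bar\gamma_{j\tau})$. Inequality (18) then gives $(1+c)\,\mathbb E_j\Psi_{j+1}\le\Psi_j$ for some $c>0$. It also gives $\mathbb E\Lambda_j\le C\,\mathbb E\Psi_j$, so $\mathbb E\Lambda_j=O((1+c)^{-j})$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Lambda_j\le(1+c)^{-j/2}$ for all large $j$. Now apply (20). ∎

### Proof of Theorem 9

Sum (9), using $\lambda\Theta_{j\tau}\le c_0$, to get

$$\mathbb E\sum_{k=1}^K\gamma_k\le\frac{\Phi_0}{2\alpha}+\frac{10\sqrt n\,c_0K}\tau.$$

Also $\sum_{k=1}^K\bar\gamma_k\le c_0/\beta+\sum_{k=1}^K\gamma_k$. Dividing by $K\ge\tau^2/\alpha$ gives the stated bound.

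Since $\alpha\le1$, the value $\Phi_0$ is bounded independently of the parameters. The last assertion follows from Markov's inequality and Lemma 6(a). ∎

## APPENDIX G: Proof of Corollary 10

Take $\mathcal B=I$, $\lambda=\mu$, and

$$\mathcal AL=\big(\langle\mu I-C,L\rangle,\ \mu\langle A_1,L\rangle,\dots,\mu\langle A_p,L\rangle\big),\qquad y=(b_0,\mu b_1,\dots,\mu b_p).$$

Dividing $\mathcal A$, $y$ and $\lambda$ by a common constant ensures $\|\mathcal A\|\le1$. This changes neither the optimal $L$ nor the multipliers, so we argue before scaling.

For $Y^\circ=(1,w/\mu)$ we have $W^\circ=\mu I-M$. Its largest singular value is at most $\mu$, and $\mu$ occurs exactly $r$ times. The feasible point with $L=X^\circ$ makes both brackets in (2) vanish. So it is a solution, and $Y^\circ$ is a multiplier.

At any solution, the first bracket forces $L$ to be positive semidefinite with range in $\ker M$. Since $|w_i|<\mu$, the second forces $\langle A_i,L\rangle=b_i$ for all $i$. Thus $L$ solves the SDP and equals $X^\circ$. ∎

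## APPENDIX H: Proof of Theorem 11

Write $\mathbf J_t$ for the $t\times t$ all-ones matrix. Let $h=d+1$, choose a prime $q>9h^2$, and put $s=q^2+q+1$.

Let $C$ be the $s\times s$ incidence matrix of the projective plane of order $q$. Its row and column sums are $q+1$, its other singular values are $\sqrt q$, and its bipartite graph is connected. Define

$$B=I_h-\mathbf J_h/h,\qquad D=C\otimes B+(\mathbf J_s-C)\otimes\mathbf J_h,\qquad\lambda=3h\sqrt q.$$

Let $\Omega_1$ be the support of $C\otimes\mathbf J_h$.

*The solution.* For $L^\circ=\mathbf J_{sh}$, the residual $D-L^\circ$ is negative on $\Omega_1$ and zero elsewhere. Put

$$Y^\circ=\big(-C+b(\mathbf J_s-C)\big)\otimes\mathbf J_h,\qquad b=\frac{q+1+3\sqrt q}{q^2}<1.$$

The all-ones vector is a left and right singular vector of $Y^\circ$ with singular value $\lambda$. All other singular values are at most $h(1+b)\sqrt q<\lambda$. So $Y^\circ$ certifies $L^\circ$.

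By (2), every optimal $L$ is a multiple of $\mathbf J_{sh}$ that agrees with $D$ outside $\Omega_1$. The solution is therefore unique, and the instance is regular.

*The local minimum.* Let $L'=\mathbf J_s\otimes B$. It has rank $d$ and polar factor $L'/s$. The residual $D-L'$ is zero on $\Omega_1$ and positive elsewhere. Put

$$Y'=(\mathbf J_s-C)\otimes\mathbf J_h+b'\,C\otimes B,\qquad b'=\frac{\lambda}{q+1}<1.$$

Both $Y'$ and $Y'^\top$ act as $\lambda I$ on the range of $L'$. Hence $Y'-\lambda L'/s$ is normal at $L'$ to the manifold of rank-$d$ matrices. The subgradient inequalities show that moving from $L'$ to $L'+\Delta$ raises the objective by at least

$$(1-b')\|\mathcal P_{\Omega_1}\Delta\|_1-\langle Y'-\lambda L'/s,\Delta\rangle.$$

For small $\Delta$ with $\operatorname{rank}(L'+\Delta)\le d$, the normal component of $\Delta$ is $O(\|\Delta\|^2)$.

Every tangent vector has $h\times h$ blocks of the form $M_i+M'_j$. If these blocks vanish on all edges of the connected incidence graph, then they all vanish. Thus $\mathcal P_{\Omega_1}$ is injective on the tangent space. The increase is therefore at least $c\|\Delta\|-O(\|\Delta\|^2)$ for some $c>0$. So $L'\ne L^\circ$ is a strict local minimum.

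*The fixed point.* At the state $(L',D-L',Y')$ we have $P=L'+Y'/\alpha$. Both $P$ and $P^\top$ act as $(s+\lambda/\alpha)I$ on the range of $L'$. The QR step preserves this range, and thresholding returns $L'$. Since $Y'\in\partial\|D-L'\|_1$, the sparse component and the dual variable are unchanged as well. ∎
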